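# Diagonalized Multiplier Methods, Superlinear Convergence and the Real Mandelbrot Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fontecilla, Steihaug and Tapia proved that the diagonalized multiplier method with the Buys update converges linearly when the penalty constant is large. We determine how far this can be improved for smooth problems under the standard regularity assumptions. With exact Hessians, or with the usual secant updates under their usual hypotheses, the convergence is two-step q-superlinear without a large penalty constant.

Our main result settles the one-step rate for exact Hessians and one constraint. It covers every smooth second order multiplier update that satisfies a nondegeneracy condition, which the Buys update does generically. The rate is governed by the map $w\mapsto w^2+\kappa$, where $\kappa$ is computed from derivatives at the solution. All nearby starting points give q-superlinear convergence if and only if $\kappa>1/4$. The starting points that fail have positive density at the solution if and only if $\kappa$ lies in $[-2,1/4]$, the real Mandelbrot set. For the Buys update every real $\kappa$ occurs.

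For any number of constraints we give an example on which the Buys update fails to be q-linear in $x$, with exact Hessians and with secant updates. The example also shows that a constant in the theory of Fontecilla, Steihaug and Tapia is sharp.

**1. Introduction.** We study the local rate of a family of methods for the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0, \tag{1.1}$$

with $f:R^n\to R$, $g:R^n\to R^m$ and $m<n$. Let $x_*$ be a local solution with multiplier $\lambda_*$, and for a fixed $c\ge0$ write

$$L(x,\lambda)=f(x)+g(x)^T\lambda+\tfrac c2\,g(x)^Tg(x).$$

An iteration of Tapia's diagonalized multiplier method (DMM) [17] consists of a multiplier update $U$ followed by a single step in $x$:

$$\lambda_{k+1}=U(x_k,\lambda_k,B_k),\qquad B_ks_k=-\nabla_xL(x_k,\lambda_{k+1}),\qquad x_{k+1}=x_k+s_k. \tag{1.2}$$

In the *Newton DMM*, $B_k=\nabla_x^2L(x_k,\lambda_k)$. In a *secant DMM*, $B_{k+1}$ is obtained from $B_k$, $s_k$ and

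$$y_k=\nabla_xL(x_{k+1},\lambda_{k+1})-\nabla_xL(x_k,\lambda_{k+1})$$

by a secant formula, with $B_{k+1}=B_k$ if $s_k=0$. Two choices of $U$ are the *Buys update* and the *Newton update*:

$$U(x,\lambda,B)=\lambda+(\nabla g^TB^{-1}\nabla g)^{-1}g, \tag{1.3}$$

$$U(x,\lambda,B)=\lambda+(\nabla g^TB^{-1}\nabla g)^{-1}\big(g-\nabla g^TB^{-1}\nabla_xL(x,\lambda)\big). \tag{1.4}$$

Both are of *second order*. That is, they give quadratically convergent multipliers when $B$ is the exact Hessian and $\nabla_xL=0$ is solved exactly between updates. With (1.4) the DMM is successive quadratic programming (SQP). We ask what the other second order updates achieve in (1.2). We first review earlier work and then describe our results.

Buys [3] derived (1.3) as Newton's method on the dual problem. Byrd [4] showed that two Newton steps between updates preserve the quadratic convergence of a second order update. Fernández and Solodov [9] have more recently shown, under weak assumptions, that two Newtonian inner steps suffice for the superlinear convergence of an augmented Lagrangian method.

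For a single step, Tapia [17], Glad [11] and Boggs, Tolle and Wang [1] proved superlinear convergence with (1.4). Fontecilla, Steihaug and Tapia [10] built a general theory of (1.2), and the new convergence result they drew from it concerns (1.3). Their Proposition 4.4 states that, given $r\in(0,1)$, the estimate

$$\max(|x_{k+1}-x_*|,|\lambda_{k+2}-\lambda_*|)\le r\max(|x_k-x_*|,|\lambda_{k+1}-\lambda_*|) \tag{1.5}$$

holds locally for large $c$. Their Theorems 5.1 and 5.3 characterize q-superlinear convergence by conditions on the iterates. They do not say for which problems and starting points an update such as (1.3) meets those conditions.

The closest negative results concern other algorithms. Byrd [5] and Yuan [19] gave examples on which projected Hessian methods are only two-step superlinear. Wu, Wang and Hu [18] constructed a run of stabilized SQP that is not q-superlinear in $x$. These works exhibit failing runs. Our aim is a test on the problem data that tells whether failing runs exist and how common they are.

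Two of the ideas we use are borrowed. The linearization of (1.2)–(1.3) is nilpotent for the same reason that makes block triangular preconditioning effective in Murphy, Golub and Wathen [15]. It is classical that a nilpotent Jacobian gives r-superlinear convergence [16, §10.1]. We also study a superattracting fixed point through the map it induces on directions, a standard device in complex dynamics (Hubbard and Papadopol [13], Favre and Jonsson [8]). Related dynamics has been met in numerical analysis before. A Cantor set describes the loss of cubic convergence of Wilkinson's shift [14], and the Mandelbrot set appears where Newton's method fails to converge [6]. Here every nearby run converges, and the Mandelbrot set decides the rate.

Section 2 contains the assumptions and the definition of $\kappa$. Section 3 proves two-step superlinear convergence for (1.3). This takes only standard arguments, and it is the positive result against which the rest is measured. Section 4 proves the classification, Theorem 4.1. Section 5 applies it to (1.3) and gives examples with several constraints and with secant updates. We do not classify those two cases.

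**2. Preliminaries.** We write $|\cdot|$ for the Euclidean norm and the matrix norm it induces, and $C$ for constants that may change from line to line. Put

$$z=(x-x_*,\lambda-\lambda_*),\quad N=\nabla g(x_*),\quad A=\nabla_x^2L(x_*,\lambda_*),\quad S=N^TA^{-1}N.$$

The following assumptions are in force throughout.

**A1.** $f$ and $g$ are $C^\infty$ near $x_*$.

**A2.** $N$ has rank $m$.

**A3.** $s^TAs>0$ whenever $s\ne0$ and $N^Ts=0$.

**A4.** $A$ is nonsingular.

The matrix $S$ is then nonsingular. Indeed, if $S\mu=0$, then $s=A^{-1}N\mu$ satisfies $N^Ts=0$ and $s^TAs=0$, so $\mu=0$.

Let $\Delta(B)$ denote $\|B-A\|$ or $\|B^{-1}-A^{-1}\|$ in a fixed matrix norm. A rule for $B_k$ is of *bounded deterioration* if, for $z_k,z_{k+1}$ near $0$ and $B_k$ near $A$,

$$\Delta(B_{k+1})\le(1+C\sigma_k)\Delta(B_k)+C\sigma_k,\qquad \sigma_k=\max(|z_k|,|z_{k+1}|). \tag{2.1}$$

The Newton DMM has this property. By the *standard secant updates* we mean Broyden, PSB, DFP and BFGS. For the last three $B_0$ is symmetric, and for the last two $A$ is assumed positive definite. Since $|y_k-As_k|\le C\sigma_k|s_k|$, the estimates of [2,7] give the following (see also the proof of Corollary 5.5 in [10]).

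LEMMA 2.1. *The standard secant updates are of bounded deterioration. If $(z_k,B_k)$ stays sufficiently near $(0,A)$ and $\sum|z_k|<\infty$, then $|(B_k-A)s_k|=o(|s_k|)$.*

For real $\kappa$ let $F(w)=w^2+\kappa$, and let $K_\kappa$ be the set of real $w$ whose orbit under $F$ is bounded. For $\kappa\le1/4$ let $\beta=(1+\sqrt{1-4\kappa})/2$ be the larger fixed point of $F$. The next lemma is well known; for its last part see Henry [12].

LEMMA 2.2. *The set $K_\kappa$ is empty for $\kappa>1/4$, equals $[-\beta,\beta]$ for $-2\le\kappa\le1/4$, and has measure zero for $\kappa<-2$.*

*Proof.* The first claim follows from $F(w)-w\ge\kappa-1/4$. Let $\kappa\le1/4$. Points with $|w|>\beta$ escape, $F$ maps $[-\beta,\beta]$ onto $[\kappa,\beta]$, and $\kappa\ge-\beta$ exactly when $\kappa\ge-2$. This gives the second claim.

If $\kappa<-2$, then $\beta>2$, and for $|w|\le\beta$

$$\beta^2-F(w)^2=(\beta^2-w^2)(w^2+2\beta-\beta^2)\le(2/\beta)w^2(\beta^2-w^2).$$

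So on each of the sets $K_\kappa\cap\{\pm w>0\}$, the map $F$ expands the finite measure $d\nu=(\beta^2-w^2)^{-1/2}dw$ by at least $\sqrt{2\beta}$. Both sets are mapped injectively into $K_\kappa$. Hence $\nu(K_\kappa)\le\sqrt{2/\beta}\,\nu(K_\kappa)$, and $\nu(K_\kappa)=0$. □

Now let $m=1$, and let $U$ be $C^\infty$ near $(x_*,\lambda_*,A)$ with $U(x_*,\lambda_*,A)=\lambda_*$. The Newton DMM is a smooth iteration $z_{k+1}=\Phi(z_k)$. Let $\ell(z_k)$ be the linear part of $\lambda_{k+1}-\lambda_*$. Linearizing (1.2) gives

$$\Phi(z)=\ell(z)v+q(z,z)+O(|z|^3),\qquad v=(-A^{-1}N,\,1), \tag{2.2}$$

where $q$ is symmetric and bilinear.

The vector $v$ is tangent to the curve $\nabla_xL=0$, so $U$ is of second order exactly when $\ell(v)=0$. The Newton update has $\ell=0$, and any update with $\ell=0$ makes $\{z_k\}$ converge q-quadratically. The Buys update has

$$\ell(z)=\lambda-\lambda_*+N^T(x-x_*)/S. \tag{2.3}$$

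DEFINITION 2.3. *Let $\ell(v)=0$. Put $Q=\ell\circ q$, $p=q(v,v)$, and*

$$a=Q(v,v),\qquad b=Q(v,p),\qquad d=Q(p,p).$$

*We call $U$ nondegenerate if $a\neq0$. In that case we define*

$$\kappa=\frac d{a^3}+\frac b{a^2}-\frac{b^2}{a^4},\qquad W(z)=\frac{Q(z,z)}{a\,\ell(z)^2}+\frac b{a^2}\quad(\ell(z)\ne0). \tag{2.4}$$

Replacing $(v,\ell)$ by $(\alpha v,\ell/\alpha)$ multiplies $a,b,d$ by $\alpha,\alpha^2,\alpha^3$ and leaves $\kappa$ and $W$ unchanged. We may therefore take $a=1$. By (2.2), the second iterate $\Phi^2=\Phi\circ\Phi$ satisfies

$$\Phi^2(z)=Q(z,z)v+\ell(z)^2p+O(|z|^3). \tag{2.5}$$

In particular, every run that starts near $0$ converges to $0$.

We may compute $\kappa$ in any smooth coordinates. This is clear for linear changes of variables. A change whose Jacobian at $0$ is the identity preserves $\Phi'(0)$ and the quadratic part of (2.5). It can therefore only replace $(p,Q)$ by $(p+\sigma v,Q-\sigma\ell^2)$ for some $\sigma$. With $a=1$, this replaces $b$ by $b+\sigma$ and $d$ by $d+2\sigma b+\sigma^2-\sigma$, and it preserves $a$ and $\kappa$.

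**3. Local convergence.** In this section $m$ is arbitrary, and $c$ is restricted only by A4 and, for DFP and BFGS, by the definiteness of $A$.

THEOREM 3.1. *Use the Buys update with a rule for $B_k$ of bounded deterioration, and let $r\in(0,1)$. If $z_0$ and $B_0-A$ are small enough, then the DMM is well defined and $|z_{k+2}|\le r|z_k|$ for all $k$. Moreover, $|z_{k+2}|=o(|z_k|)$ for the standard secant updates, and $|z_{k+2}|\le C|z_k|^2$ for the Newton DMM.*

*Proof.* Put $\rho_k=\nabla_xL(x_k,\lambda_k)$, $g_k=g(x_k)$ and $N_k=\nabla g(x_k)$. Since $A$ and $S$ are nonsingular, $z\mapsto(\rho,g)$ is a local diffeomorphism. So $|z_k|$ is comparable to $|\rho_k|+|g_k|$. The step is

$$s_k=-B_k^{-1}\big(\rho_k+N_k(N_k^TB_k^{-1}N_k)^{-1}g_k\big), \tag{3.1}$$

and therefore

$$g_k+N_k^Ts_k=-N_k^TB_k^{-1}\rho_k. \tag{3.2}$$

For $(z_k,B_k)$ near $(0,A)$ we obtain $|s_k|+|z_{k+1}|\le C|z_k|$. Taylor's theorem then gives

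$$|g_{k+1}|\le C(|\rho_k|+|z_k|^2),\qquad |\rho_{k+1}|\le|(B_k-A)s_k|+C|z_k|^2.$$

Applying these bounds at two consecutive steps yields

$$|z_{k+2}|\le C\big(|(B_k-A)s_k|+|(B_{k+1}-A)s_{k+1}|+|z_k|^2\big). \tag{3.3}$$

Let $|z_0|\le\epsilon$ and $\Delta(B_0)\le\delta$, and suppose that $\Delta(B_i)\le2\delta$ for $i\le k$. If $\delta$ and $\epsilon$ are small, (3.3) gives $|z_{i+2}|\le r|z_i|$ for $i<k$. Hence $\sum_{i\le k}\sigma_i\le C\epsilon/(1-r)$. Summing (2.1) gives

$$\Delta(B_{k+1})\le\delta+C\epsilon/(1-r),$$

which is at most $2\delta$ when $\epsilon$ is small relative to $\delta$. This proves the first claim by induction.

The other two claims follow from (3.3), using Lemma 2.1 for the secant updates and $|B_k-A|\le C|z_k|$ for the Newton DMM. □

**4. Superlinear convergence.** We return to the Newton DMM with $m=1$. Fix a ball about $0$ from which all runs converge. Let $\mathcal E$ be the Borel set of $z_0$ in this ball for which $\{z_k\}$ is not q-superlinear. A run that reaches $0$ counts as q-superlinear. Let $\Omega$ be the unit ball of $R^{n+1}$.

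THEOREM 4.1. *Let $m=1$, and let $U$ be a smooth nondegenerate second order update.*

(i) *If $\kappa>1/4$, then $\mathcal E$ is empty.*

(ii) *If $\kappa\le1/4$, then $\mathcal E$ meets every neighborhood of $0$.*

(iii) *The density of $\mathcal E$ at $0$ exists and is given by*

$$\lim_{\epsilon\downarrow0}\frac{\operatorname{vol}(\mathcal E\cap\epsilon\Omega)}{\operatorname{vol}(\epsilon\Omega)}=\frac{\operatorname{vol}\{z\in\Omega:W(z)\in K_\kappa\}}{\operatorname{vol}\Omega}. \tag{4.1}$$

*It lies strictly between $0$ and $1$ if $-2\le\kappa\le1/4$, and it is $0$ otherwise.*

(iv) *If $z_0\in\mathcal E$, then neither $\{x_k\}$ nor $\{\lambda_k\}$ is q-superlinear, and $\{z_k\}$ has r-order exactly $\sqrt2$.*

For the proof we take $a=1$ and set $u=p-bv$. Then

$$\ell(u)=1,\quad \ell(v)=0,\quad Q(v,u)=0,\quad Q(v,v)=1,\quad Q(u,u)=d-b^2.$$

Every $z$ with $\ell(z)\ne0$ can be written uniquely as

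$$z=t(u+wv+\zeta),\qquad \ell(\zeta)=Q(v,\zeta)=0,$$

where $t=\ell(z)$ and $w=Q(v,z)/t$. In these coordinates $W(z)=F(w)+2Q(u,\zeta)+Q(\zeta,\zeta)$, and (2.5) reads

$$\Phi^2(z)=\ell(z)^2\big(u+W(z)v\big)+O(|z|^3). \tag{4.2}$$

By Taylor's theorem, $t^{-2}\Phi^2(te)$ extends smoothly in $(t,e)$ to $t=0$. So for bounded $(w,\zeta)$ and small $t$, the coordinates of $\Phi^2(z)$ are

$$t_+=t^2(1+t\varphi_1),\qquad w_+=F(w)+2Q(u,\zeta)+Q(\zeta,\zeta)+t\varphi_2,\qquad \zeta_+=t\varphi_3, \tag{4.3}$$

where the $\varphi_i$ are smooth functions of $(t,w,\zeta)$.

Our first lemma shows that a run becomes q-superlinear once $w$ is large and $tw^2$ is small.

LEMMA 4.2. *There are $R,\tau>0$ such that the run from $z=t(u+wv+\zeta)$ is q-superlinear whenever $|w|\ge R$, $|\zeta|\le1$ and $0<|t|w^2\le\tau$.*

*Proof.* For any $z$ with $t=\ell(z)\ne0$ and $\omega=Q(v,z)\ne0$, put

$$\alpha=|z-\omega v|/|\omega|,\qquad \chi=\omega^2/|t|.$$

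Suppose that $\alpha$ and $\chi$ are small. Since $t=\ell(z-\omega v)$, we have $|t|\le C\alpha|\omega|$, and hence $|\omega|\le C\alpha\chi$. Thus (2.2) gives

$$\tilde z=\Phi(z)=tv+\omega^2(p+O(\alpha)).$$

Marking the quantities of $\tilde z$ by a tilde, we get

$$\tilde t=\omega^2(1+O(\alpha)),\qquad \tilde\omega=t(1+O(\chi)),\qquad \tilde z-\tilde\omega v=O(\omega^2).$$

So $\tilde t$ and $\tilde\omega$ are nonzero, and for a fixed $C_1\ge1$

$$\tilde\alpha\le C_1\chi,\qquad \tilde\chi\le C_1\alpha^2.$$

Choose a small $\bar\alpha\le1/(2C_1^2)$. The region $\alpha\le\bar\alpha$, $\chi\le\bar\alpha/C_1$ is invariant, and in it $\alpha_{k+2}\le\alpha_k/2$. Hence $\alpha_k\to0$, and $|z_{k+1}|/|z_k|=O(\alpha_k)\to0$.

The point in the statement has $\alpha=|u+\zeta|/|w|$ and $\chi=|t|w^2$. It therefore suffices to take $R\ge(|u|+1)/\bar\alpha$ and $\tau=\bar\alpha/C_1$. □

We fix such an $R$, with $R>\beta+1$ if $\kappa\le1/4$. For $\ell(z)\ne0$ and $\epsilon>0$, let $(t_j,w_j,\zeta_j)$ be the coordinates of $\Phi^{2j+2}(\epsilon z)$. By (4.2),

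$$t_0=\epsilon^2\ell(z)^2(1+O(\epsilon)),\qquad w_0=W(z)+O(\epsilon),\qquad \zeta_0=O(\epsilon). \tag{4.4}$$

The remainders and their first derivatives in $z$ are uniformly $O(\epsilon)$ on compact subsets of $\{\ell\neq0\}$. Put $\eta_0=\sqrt\epsilon$ and $\eta_{j+1}=\eta_j^2$.

LEMMA 4.3. *Let $X$ be a compact subset of $\{\ell\ne0\}$. The following hold for all $z\in X$ and all sufficiently small $\epsilon$.*

(a) *If $|w_i|<R$ for all $i<j$, then $0<2|t_j|\le\eta_j^3$ and $|\zeta_j|\le\eta_j$. If also $|w_j|<R$, then*

$$|w_{j+1}-F(w_j)|\le C\eta_j. \tag{4.5}$$

(b) *$\epsilon z\in\mathcal E$ if and only if $|w_j|<R$ for all $j$.*

*Proof.* The bounds on $t_0$ and $\zeta_0$ follow from (4.4). If they hold at $j$ and $|w_j|<R$, then (4.3) gives (4.5), together with

$$0<2|t_{j+1}|\le(2t_j)^2\le\eta_{j+1}^3,\qquad |\zeta_{j+1}|\le C\eta_j^3\le\eta_{j+1}.$$

This proves (a).

If $|w_j|<R$ for all $j$, then the run from $\epsilon z$ satisfies

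$$z_{2j+2}=t_j(u+w_jv+o(1)),\qquad z_{2j+3}=t_j(v+o(1)), \tag{4.6}$$

so it is not q-superlinear. Otherwise let $j$ be the first index with $|w_j|\ge R$. Then

$$|w_j|\le1+\max\big(\max_X|W|,\;R^2+|\kappa|\big),$$

a bound independent of $j$ and $\epsilon$. By (a), Lemma 4.2 applies when $\epsilon$ is small. □

*Proof of Theorem 4.1.* We begin with (i) and (iv). Let $z_0\in\mathcal E$. By (2.2) there is $\theta>0$ such that $|\ell(z_k)|\ge\theta|z_k|>0$ for infinitely many $k$. Take one such large $k$, and apply Lemma 4.3 with

$$X=\{|z|=1,\ |\ell(z)|\ge\theta\},\qquad \epsilon z=z_k.$$

We obtain a bounded sequence with $w_{j+1}-F(w_j)\to0$. Since $F(w)-w\ge\kappa-1/4$, this is impossible for $\kappa>1/4$. This proves (i).

For other $\kappa$, (4.6) holds after a shift of the index. Both the $x$-part and the $\lambda$-part of $v$ are nonzero, so neither sequence is q-superlinear. Both vectors in (4.6) have norm comparable to $|t_j|$, and $t_{j+1}=t_j^2(1+o(1))$. Hence $\log(1/|z_k|)$ is comparable to $2^{k/2}$, which proves (iv).

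We turn to (iii). The ratio on the left of (4.1) is the proportion of $z\in\Omega$ with $\epsilon z\in\mathcal E$. The function $W$ is rational and homogeneous of degree zero, and $W(u+wv)=F(w)$. It is therefore nonconstant, its gradient is nonzero almost everywhere, and the preimage of a null set under $W$ is null. When $\kappa\le1/4$, it takes values in $(-\beta,\beta)$ and values above $\beta$. So by Lemma 2.2, the claims about the size of the limit follow from (4.1).

Suppose first that $W(z)\notin K_\kappa$, and choose $j$ with $F^j(W(z))>R$. If $\epsilon z\in\mathcal E$ along a sequence $\epsilon\to0$, then (4.4) and (4.5) give $w_j\to F^j(W(z))$. This contradicts Lemma 4.3(b). Thus $\epsilon z\notin\mathcal E$ for small $\epsilon$. By dominated convergence, it remains to treat the points with $|W(z)|<\beta$ when $-2\le\kappa\le1/4$.

*Case 1: $-2<\kappa\le1/4$.* Here $\kappa>-\beta$. Choose $\delta>0$ with

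$$\beta-\delta>\max(|W(z)|,-\kappa),$$

and put $\beta_j=\beta-4^{-j}\delta$. For small $\epsilon$ we have $|w_0|\le\beta_0$, and also

$$C\eta_j\le\min(4^{-j-1}\delta,\ \kappa+\beta-\delta)\quad\text{for all } j.$$

Suppose that $|w_j|\le\beta_j$. Since $\beta\ge1/2$,

$$\kappa\le F(w_j)\le\beta-(\beta^2-\beta_j^2)\le\beta-4^{-j}\delta/2.$$

Then (4.5) gives $|w_{j+1}|\le\beta_{j+1}$. By induction and Lemma 4.3(b), $\epsilon z\in\mathcal E$ for all small $\epsilon$. This proves (4.1) in this case.

*Case 2: $\kappa=-2$.* Now $\beta=2$, and a perturbed orbit can leave $[-2,2]$ after passing near $0$. We show that this is rare. Up to a null set, $\{z\in\Omega:|W(z)|<2\}$ is a countable union of nonoverlapping closed cubes, on each of which some fixed partial derivative of $W$ does not vanish. It suffices to prove that

$$\operatorname{vol}\{z\in X:\epsilon z\notin\mathcal E\}\to0$$

for each such cube $X$.

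Take a segment $J_0$ that crosses $X$ parallel to the corresponding axis, and let primes denote derivatives along it. Put $\delta_j=4\eta_j^{1/8}$, so that $\delta_{j+1}=\delta_j^2/4$. Define

$$J_{j+1}=\{z\in J_j:|w_j|\ge\delta_j\}.$$

We claim that, for small $\epsilon$, the following hold on $J_j$:

$$|w_j|\le2-\delta_j,\quad |w_j'|\ge\gamma\prod_{i<j}\delta_i,\quad |t_j'|\le\eta_j^{5/2}|w_j'|,\quad |\zeta_j'|\le\eta_j|w_j'|. \tag{4.7}$$

Here $\gamma>0$ and the bound on $\epsilon$ depend only on $X$.

For $j=0$ the claim follows from (4.4). Assume it for $j$, and consider a point of $J_{j+1}$. By (4.5),

$$2-|w_{j+1}|\ge\min(w_j^2,4-w_j^2)-C\eta_j\ge\delta_j^2-C\eta_j\ge\delta_{j+1}.$$

Differentiating (4.3) and using Lemma 4.3(a) gives

$$w_{j+1}'=(2w_j+O(\eta_j))w_j',\qquad |t_{j+1}'|\le C\eta_j^{11/2}|w_j'|,\qquad |\zeta_{j+1}'|\le C\eta_j^{5/2}|w_j'|.$$

Hence $|w_{j+1}'|\ge\delta_j|w_j'|$. The last two inequalities of (4.7) follow at $j+1$, because $C\eta_j^{1/2}\le\delta_j$. This proves the claim.

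By (4.7), $w_j$ is monotone on each interval of $J_j$. So $J_j$ consists of at most $2^j$ intervals. In passing to $J_{j+1}$, each loses a subinterval of length at most

$$\frac{2\delta_j}{\gamma\prod_{i<j}\delta_i}=\frac{2\delta_0}{4^j\gamma}.$$

The total length lost is at most $4\delta_0/\gamma$, which tends to $0$ with $\epsilon$. At every point that is never lost we have $\epsilon z\in\mathcal E$, by Lemma 4.3(b). Fubini's theorem completes the proof of (iii).

Part (ii) follows from (iii) unless $\kappa<-2$. In that case let

$$I=[\beta-1,\beta+1],\qquad X=\{u+wv:w\in I\}.$$

Since $\beta>2$, we have $F(\beta-1)<\beta-3$ and $F(\beta+1)>\beta+3$. So for small $\epsilon$ the continuous function $w_0$ maps some closed subsegment $X_0$ of $X$ onto $I$. By (4.5), $w_1$ maps some closed subsegment $X_1$ of $X_0$ onto $I$, and so on. A point $z\in\bigcap X_j$ has $w_j\in I$ for all $j$, and therefore $\epsilon z\in\mathcal E$. □

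**5. A demonstration of the theory.** From now on $U$ is the Buys update. For $m=1$ let $h=A^{-1}N/S$ and $G=\nabla^2g(x_*)$. Let $L'''$ be the third derivative of $L(\cdot,\lambda_*)$ at $x_*$.

PROPOSITION 5.1. *Consider the Newton DMM with $m=1$. In the coordinates $(\rho,g)$, where $\rho=\nabla_xL$, we may take*

$$v=(0,-1),\qquad \ell=Sh^T\rho,\qquad p=\big(\tfrac12L'''[h,h]-Gh/S,\ \tfrac12h^TGh\big),$$

$$Q(z,z)=\tfrac S2L'''[h,s,s]+g\,h^TGs,\qquad\text{where } s=-A^{-1}\rho-gh. \tag{5.1}$$

*Thus the update is nondegenerate exactly when $SL'''[h,h,h]\ne2h^TGh$. In that case $\{x_k\}$ is q-superlinear if and only if $z_0\notin\mathcal E$.*

*Proof.* By (3.1) and (1.3), the linear parts of $s_k$ and $\lambda_{k+1}-\lambda_k$ are $s$ and $g/S$. Since $B_k$ is evaluated at $\lambda_k$, Taylor's theorem and (3.2) give

$$\rho_{k+1}=(\lambda_{k+1}-\lambda_k)Gs_k+\tfrac12L'''[s_k,s_k]+O(|z_k|^3),$$

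$$g_{k+1}=-N_k^TB_k^{-1}\rho_k+\tfrac12s_k^TGs_k+O(|z_k|^3).$$

The formulas follow, since $s=h$ at $z=v$.

If $z_0\notin\mathcal E$, then $\ell(z_k)=o(|z_k|)$. By (2.3), $|z_k|\le C|x_k-x_*|$ for large $k$, so $\{x_k\}$ is q-superlinear. The converse is Theorem 4.1(iv). □

The nondegeneracy condition excludes just one value of $f'''(x_*)[h,h,h]$. The next two examples have $x=(\xi,\psi)$, $x_*=0$ and $\lambda_*=0$. The first shows that every real $\kappa$ occurs. The second shows that raising $c$ can make failure more common.

PROPOSITION 5.2. *For the Newton DMM the following hold.*

(a) *Let $c=0$, $g=\xi$ and*

$$f=\tfrac12(\xi^2+\psi^2)+\tfrac13\xi^3+\xi^2\psi+\theta\xi\psi^2.$$

*Then $\kappa=\theta-3$. All nearby starting points give q-superlinear convergence exactly when $\theta>13/4$, and $\mathcal E$ has positive density exactly when $1\le\theta\le13/4$.*

(b) *Let $c>0$, $f=\tfrac12\psi^2+\xi^2\psi$ and $g=\xi+\tfrac12(\xi^2+\psi^2)$. Then $\kappa=-12/c-16/c^2$, and $\mathcal E$ has positive density exactly when $c\ge3+\sqrt{17}$.*

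*Proof.* In both cases $h=(1,0)$. We evaluate (5.1) at $z=p+\sigma v$, where it equals $a\sigma^2+2b\sigma+d$.

In (a), $A=I$, $p=((1,1),0)$ and $s=(\sigma-1,-1)$. So

$$Q=(\sigma-1)^2-2(\sigma-1)+\theta,\qquad (a,b,d)=(1,-2,\theta+3).$$

In (b), $A=\operatorname{diag}(c,1)$, $S=1/c$, $G=I$ and $p=((c/2,1),1/2)$. Again $s=(\sigma-1,-1)$, and now $g=1/2-\sigma$. So

$$Q=\frac{3c(\sigma-1)^2-4(\sigma-1)+c}{2c}+\big(\tfrac12-\sigma\big)(\sigma-1),$$

$$(a,b,d)=\Big(\frac12,\ -\frac34-\frac1c,\ \frac32+\frac2c\Big).$$

Now apply (2.4) and Theorem 4.1. □

Example (a) can be transferred to any $c$ by subtracting $c\xi^2/2$ from $f$.

Our last two results hold for all $n>m\ge1$ and all $c\ge0$. They concern the problem

$$\text{minimize } \tfrac12|x|^2-\tfrac13(x^{(1)})^3\quad\text{subject to } x^{(1)}=\dots=x^{(m)}=0, \tag{5.2}$$

where superscripts denote components. Here $x_*=0$, $\lambda_*=0$ and $A=\operatorname{diag}((1+c)I_m,I_{n-m})$.

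When $B_k$ is diagonal, (1.2) acts on each component separately, and (3.1) gives

$$x_{k+1}^{(1)}=-\rho_k^{(1)}/B_k^{(11)},\qquad \rho^{(1)}=\lambda^{(1)}+(1+c)x^{(1)}-(x^{(1)})^2. \tag{5.3}$$

Put $\xi_k=x_k^{(1)}/(1+c)$. By (5.3), we may use $(\xi_0,\xi_1)$ as local coordinates in place of $(x_0^{(1)},\lambda_0^{(1)})$.

PROPOSITION 5.3. *For the Newton DMM on (5.2), a set of starting points of positive density gives*

$$\liminf_{k\to\infty}\frac{|x_k-x_*|}{|x_{k+1}-x_*|}=0.$$

*Moreover, fix $c$ and take any smooth problem sufficiently close to (5.2) in the $C^4$ norm near $0$. Then $\{x_k\}$ fails to be q-superlinear for a set of starting points of positive density at the solution of that problem.*

*Proof.* All components of $x_k$ and $\lambda_k$ other than the first vanish for $k\ge2$. Since $\rho_{k+1}^{(1)}=-(s_k^{(1)})^2$, (5.3) gives

$$\xi_{k+2}=\frac{(\xi_{k+1}-\xi_k)^2}{1-2\xi_{k+1}}.$$

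Set $t_j=\xi_{2j+1}$ and $w_j=\xi_{2j}/\xi_{2j+1}-1$. For bounded $w_j$,

$$t_{j+1}=t_j^2(1+O(t_j)),\qquad w_{j+1}=w_j^2-1+O(t_j). \tag{5.4}$$

If $|w_j|\le1/4$, then

$$|w_{j+2}|\le|w_j^4-2w_j^2|+C|t_j|\le\tfrac12|w_j|+C|t_j|.$$

So when $|w_0|\le1/4$ and $t_0\ne0$ is small, we have $w_{2i}\to0$ and $w_{2i+1}\to-1$. Hence $\xi_{4i+2}/\xi_{4i+3}\to0$, which is the first claim.

For the second claim, let $u$ and $v$ be the vectors of the $(x^{(1)},\lambda^{(1)})$-plane that correspond, to first order, to $(\xi_0,\xi_1)=(1,1)$ and $(1,0)$. Let $\zeta$ range over the remaining coordinates, and consider the cone

$$\Gamma=\{t(u+wv+\zeta):t\ne0,\ |w|\le3/2,\ |\zeta|\le1\}.$$

By (5.4), the quadratic part of $\Phi^2$ sends such a point to $t^2(u+(w^2-1)v)$. Since $-1\le w^2-1\le5/4$, it maps the compact section $t=1$ of $\Gamma$ into the interior of $\Gamma$.

For a nearby problem, the solution persists with A2–A4, by the implicit function theorem. We measure $z$ from the new solution. By Theorem 3.1, $\Phi^2$ still has no linear part. Its quadratic part and $\Phi'(0)$ change only slightly. Thus $\Phi^2$ maps the intersection of $\Gamma$ with a small ball into itself. On that set the first component of $\Phi(z)$ has modulus at least $|t|/2$. Every run that starts there therefore satisfies $|x_{2j+1}-x_*|\ge|z_{2j}|/C>0$ for all $j$. □

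Theorem 3.2 of [10], from which (1.5) is derived, requires $r>|A^{-1}N|$. We now show that this requirement cannot be relaxed. The same runs show that the secant part of Theorem 3.1 cannot be strengthened to a one-step rate.

PROPOSITION 5.4. *Apply the DMM to (5.2) with any standard secant update and $B_0=A$. There are starting points arbitrarily near the solution whose runs converge and satisfy*

$$\frac{|x_{2j+1}|}{|x_{2j}|}\to1,\qquad \frac{\max(|x_{2j+1}|,|\lambda_{2j+2}|)}{\max(|x_{2j}|,|\lambda_{2j+1}|)}\to\frac1{1+c}=|A^{-1}N|. \tag{5.5}$$

*Proof.* Take all components of $x_0$ and $\lambda_0$ other than the first to be zero. They remain zero. While the steps are nonzero, each of the four updates changes only the $(1,1)$ entry of $B_k$, and

$$B_k^{(11)}=(1+c)(1-\xi_{k-1}-\xi_k),\qquad \xi_{-1}:=-\xi_0.$$

The secant equation gives $\rho_{k+1}=(B_{k+1}-B_k)s_k$. So by (5.3),

$$\xi_{k+2}=\frac{(\xi_{k+1}-\xi_{k-1})(\xi_{k+1}-\xi_k)}{1-\xi_k-\xi_{k+1}}. \tag{5.6}$$

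We shall find a small solution of (5.6) with $\xi_k>0$ for all $k\ge0$. By (5.6) such a solution has $\xi_{k+1}\ne\xi_k$, so it is a run of the method.

Put $t_j=\xi_{2j+1}$ and $r_j=\xi_{2j}/\xi_{2j+1}$. Fix a small $t_0=\epsilon>0$, and let $r_0$ vary in $[1/4,1]$. Then

$$t_1=r_0\epsilon^2(1+O(\epsilon)),\qquad r_1=(1/r_0-r_0)(1+O(\epsilon)).$$

So $0<t_1\le3t_0^2$, and $r_1$ maps some closed interval of values of $r_0$ onto $[1/2,2]$.

Now let $j\ge1$, and suppose that $0<t_{j-1}\le\epsilon$, $0<t_j\le3t_{j-1}^2$ and $r_j\in[1/2,2]$. Two applications of (5.6) give

$$\xi_{2j+2}=t_{j-1}t_j(r_j-1)(1+O(t_{j-1})),\qquad t_{j+1}=r_jt_j^2(1+O(t_{j-1})),$$

with absolute constants. Hence $0<t_{j+1}\le3t_j^2$, and

$$r_{j+1}=\frac{t_{j-1}}{t_j}\Big(1-\frac1{r_j}\Big)(1+O(t_{j-1})). \tag{5.7}$$

Since $t_{j-1}/t_j\ge1/(3\epsilon)$, we have $r_{j+1}<0$ when $r_j=1/2$, and $r_{j+1}>2$ when $r_j=2$. By continuity there are nested closed intervals of values of $r_0$, the $j$th of which is mapped by $r_j$ onto $[1/2,2]$. Choose $r_0$ in their intersection.

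For this choice all $\xi_k$ are positive and tend to $0$. By (5.7), $1-1/r_j=O(t_{j-1})$. Hence $r_j\to1$, which is the first limit in (5.5).

Both $\xi_{2j+2}$ and $\xi_{2j+3}$ are $O(t_j^2)$. So (5.3) gives

$$|\lambda_{2j+1}|=(1+c+o(1))|x_{2j+1}|,\qquad |\lambda_{2j+2}|=o(|x_{2j+1}|).$$

The second limit follows. □

On these runs $\{x_k\}$ is not q-linear, however large $c$ is, and (1.5) forces $c\ge1/r-1$. The large penalty constant in Proposition 4.4 of [10] is therefore necessary for the one-step estimate stated there. By Theorem 3.1, it is not needed for convergence or for a two-step superlinear rate.
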